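# Padded Quantum Samples versus Classical Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Nayak and Sinha separated proper from improper quantum PAC learning by *padding*: every point in the superposition is tagged with an unknown value from a set of size $p$. For very large $p$, quantum samples of a set then behave like classical ones, and they hoped that the same would happen for other learning tasks. We ask how many classical samples a padded quantum sample is worth. We determine the answer up to constant factors, in the worst case over tasks, for every domain size $n$, sample size $t$ and padding length $p$.

When $t\ge\min\{p,\sqrt n\}$, each sample is worth $\Theta(\min\{n,t\}+n/p)$ classical samples for general tasks. For tasks with a unique correct answer it is worth $\widetilde\Theta(\sqrt n+n/p)$, and we find the logarithmic factors as well. So no amount of padding makes quantum samples classical. The case $p=1$ says that any property of distributions that can be tested with $t$ ordinary quantum samples can be tested with $O(nt/\log n)$ classical ones, and that this is optimal. We also show that identifying a size $k$ subset of $[n]$ in the Quantum Padded Coupon Collector problem takes $k\ln\min\{k,\,p(n-k)\}\pm O(k)$ samples, for every $p$.

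## 1 Introduction

A learner usually meets an unknown distribution $D$ on $[n]$ through independent samples. Bshouty and Jackson [BJ99] proposed giving it copies of the *quantum sample* $|\psi_D\rangle=\sum_x\sqrt{D(x)}\,|x\rangle$ instead. For improper PAC learning this saves only a constant factor [AW18]. For other tasks it saves more. For example, a size $k$ subset of $[n]$ can be identified from $\Theta(k\log\min\{k,n-k+1\})$ uniform quantum samples [ABC+20], whereas a classical coupon collector needs $\Theta(k\log k)$.

Nayak and Sinha [NS24] found a way to remove this saving. They fix an unknown function $f:[n]\to\mathbb Z_p$ and give the learner *padded* samples
$$|\psi_{D,f}\rangle=\sum_x\sqrt{D(x)}\,|x,f(x)\rangle .$$
The pad models irrelevant features in the data, and $p$ is called the *padding length*. They prove that if $D$ is uniform on a set of size $k$ and $p\gg k^t$, then $t$ padded samples are essentially no better than $t$ classical ones. This gives their separation between proper and improper quantum learning. They express the hope that padding carries other classical phenomena over to quantum samples too.

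How much of the power of a quantum sample does padding remove in general? To make the question precise, define a *task* on $[n]$ to be a family of distributions, a finite set of answers, and a subset of correct answers for each distribution in the family. The task is *single-valued* if every such subset is a singleton, as in property testing or exact learning. A learner *solves* the task if it is correct with probability at least $2/3$ for every distribution in the family and every pad. We count only samples, and place no limit on computation. Let
$$G=\min\{n,t\}+\frac np,\qquad\quad H=\sqrt{\min\{n,t\}}+\frac{\sqrt n+n/p}{\ln n}.$$

Our first result converts any classical lower bound into one for padded samples.

**Theorem 1.1.** *Let $n,t\ge2$ and $p\ge1$. Consider a learner for a task on $[n]$ that uses $t$ samples with padding length $p$ and fails with probability at most $\delta$.*

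*(a) For every $\eta>0$, there is a classical learner that uses $O_\eta(tG)$ samples and fails with probability at most $\delta+\eta$.*

*(b) If the task is single-valued and $\delta\le1/3$, then it can be solved with $O(tH)$ classical samples.*

*(c) If $p\ge Ct$, these two bounds may be replaced by $O_\eta(t^2)$ and $O(t^2/\ln t)$, respectively. The constant $C$ depends only on $\eta$ in the first case, and is absolute in the second.*

Every term in these bounds is needed.

**Theorem 1.2.** *Let $n$ be sufficiently large and $t\ge\min\{p,\sqrt n\}$. There are two tasks on $[n]$, each solvable with $O(t)$ samples of padding length $p$, such that*

- *the first requires $\Omega(tG)$ classical samples, and*
- *the second is single-valued and requires $\Omega(tH)$ classical samples.*

This also settles the range $t<\min\{p,\sqrt n\}$. If $p<Ct$, we apply Theorem 1.2 with $Ct$ in place of $t$. Otherwise we apply it to a domain of size $t^2$, and see that part (c) is optimal.

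For single-valued tasks, then, the largest possible advantage falls in proportion to $1/p$ until $p$ is about $\sqrt n$. Provided $t\ge\sqrt n$, longer pads do not reduce it any further. For general tasks with $t\ge n$, the largest advantage is of order $n$ whatever the padding. A familiar problem shows the effect. The Rényi entropy of order $3/2$ can be estimated to constant accuracy from $O(\sqrt n)$ samples with arbitrary pads (Section 5.2), while $\Theta(n/\log n)$ classical samples are needed [AOST17, Wan26]. The learner reads off the pads of a few points, and then makes those points interfere in later samples.

The unpadded case of part (b) also appears to be new. Learning $D$ well enough to prepare $t$ quantum samples costs $O(nt)$ classical ones. Savings of a factor $\log n$ over learning are known for entropy and related functionals [VV11, JVHW15, WY16]. Part (b) obtains this saving for every quantum tester, with no assumption of symmetry or additivity.

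Our second result concerns the problem for which padding was invented. In the Quantum Padded Coupon Collector problem without mismatches, $D$ is uniform on an unknown set $S\subset[n]$ of size $k$, and the learner must output $S$. Previous work treats $p=1$ [ABC+20, BNS24, NS24] and exponentially large $p$ [NS24].

**Theorem 1.3.** *Let $1<k<n$, $p\ge1$, $\delta\in(0,1)$ and $\mu=\min\{k,\,p(n-k)\}$.*

- *There is a learner that uses $\lceil k\ln(\mu/\delta)\rceil$ samples, outputs $S$ with probability at least $1-\delta$, and otherwise reports failure.*
- *Any learner that outputs $S$ with probability at least $\delta$ uses at least $k\ln\mu-c_\delta k$ samples, where $c_\delta$ depends only on $\delta$.*

So each bit of padding costs about $k\ln2$ samples, until the classical complexity is reached at $p\approx k/(n-k)$. For $p=1$, the theorem closes the gap of order $k\ln\ln k$ between the bounds in [BNS24] and [NS24].

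All three theorems are guided by an exact description of padding. It is equivalent to a measurement of the unpadded samples that reports each point occurring in them with probability $1-1/p$. We derive this from the modular signatures of [NS24], in the spirit of Zhandry's recording technique [Zha19]. When the number of samples is Poisson, the residual state is a product state with effectively $O(G)$ unknown parameters. Estimating them gives Theorem 1.1(a).

For part (b), there are in general too few classical samples to approximate this state. We instead construct a random vector whose *mean* is close to it, and use two independent copies as the bra and the ket. Quadratic estimators give a similar square-root saving in [ALL22, GPS24]. We control the bias by polynomial approximation, following [JVHW15, WY16].

It matters that the pads are classical values. Tang, Wright and Zhandry [TWZ25] show that copies of a Haar-random purification of a state can be made from equally many copies of the state. Random *quantum* pads therefore leave no advantage at all. The role of garbage registers in query models is studied in [Bel19, EGR26].

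**Organization of the paper.** Section 2 fixes notation, and Section 3 describes the effect of padding. Theorems 1.1, 1.2 and 1.3 are proved in Sections 4, 5 and 6, respectively. The appendices contain two classical lemmas.

## 2 Preliminaries

**General notation.** The *range* of a sequence $\mathbf i\in[n]^t$ is the set of its entries. The *support* of $\mathbf b\in\mathbb Z_p^n$ is the set of its non-zero coordinates. We write $F_s=\sum_xD(x)^s$ for the power sums of $D$, and take $0^0=1$.

**Quantum information notation.** We write $\operatorname{td}$ for trace distance, and identify a non-zero vector with the pure state it spans. For a unit vector $u$, the quantity $\operatorname{td}(u,v)$ is the distance from $u$ to the line through $v$. Since squared overlaps multiply, for unit vectors $u_x$ and non-zero vectors $v_x$ we have
$$\operatorname{td}\Big(\bigotimes_xu_x,\ \bigotimes_xv_x\Big)^2\le\sum_x\|u_x-v_x\|^2. \tag{2.1}$$

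**Coherent states.** A *mode* is a register with orthonormal basis $|0\rangle,|1\rangle,\dots$. For $a\ge0$, let
$$\phi(a)=\sum_{j\ge1}\frac{a^j}{\sqrt{j!}}\,|j\rangle,\qquad \xi(a)=e^{-a^2/2}\big(|0\rangle+\phi(a)\big).$$
The unit vectors $\xi(a)$ are the coherent states. From $\langle\xi(a),\xi(b)\rangle=e^{-(a-b)^2/2}$ we get $\|\xi'\|=1$ and $\|\xi''\|=\sqrt3$.

**Tail bounds.** If we draw $\mathrm{Poi}(M)$ samples from $D$, the counts of the points are independent $\mathrm{Poi}(MD(x))$ variables. For $N\sim\mathrm{Poi}(\lambda)$ and $z\ge 0$,
$$\Pr\big[|\sqrt N-\sqrt\lambda|\ge z\big]\le2e^{-z^2},\qquad \mathbb E(\sqrt N-\sqrt\lambda)^2\le1,\qquad \mathbb E(\sqrt N-\sqrt\lambda)^4\le4. \tag{2.2}$$
The first inequality is the Chernoff bound combined with $u\ln u-u+1\ge(\sqrt u-1)^2$, and integrating it gives the third. The second follows from $(\sqrt N-\sqrt\lambda)^2\le(N-\lambda)^2/\lambda$.

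## 3 The effect of padding

A learner can add a uniformly random function to the pad. Succeeding for every $f$ is therefore equivalent to succeeding on the state
$$\mathcal P_{p,t}(D)=\mathbb E_f\big(|\psi_{D,f}\rangle\langle\psi_{D,f}|\big)^{\otimes t},$$
where $f$ is uniform. In this section we bring this state into product form.

### 3.1 An equivalent measurement

Let $\Pi_R$ project onto the sequences in $[n]^t$ with range exactly $R$. For $B\subseteq[n]$, define
$$K_B=\sum_{R\supseteq B}\sqrt{(1-1/p)^{|B|}\,(1/p)^{|R\setminus B|}}\;\Pi_R .$$
Since $\sum_BK_B^2=I$, these operators form a measurement. We call the points of the outcome $B$ *flagged*. Let $\mathcal M_{p,t}(D)$ be the joint state of the outcome and the residual state when $|\psi_D\rangle^{\otimes t}$ is measured. We also allow $p=\infty$, in which case $K_B=\Pi_B$.

**Lemma 3.1.** *For finite $p$, each of $\mathcal P_{p,t}(D)$ and $\mathcal M_{p,t}(D)$ can be converted exactly into the other by a channel that does not depend on $D$. Moreover,*
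$$\operatorname{td}\big(\mathcal M_{p,t}(D),\mathcal M_{\infty,t}(D)\big)\le\sqrt{t/p}.$$

**Proof:** As in [NS24], the modular signature of $(\mathbf i,\mathbf y)\in[n]^t\times\mathbb Z_p^t$ is the vector in $\mathbb Z_p^n$ with coordinates $\mathrm{ms}(\mathbf i,\mathbf y)_x=\sum_{j:\,i_j=x}y_j$. Define
$$A_{\mathbf b}|\mathbf i\rangle=p^{-t/2}\sum_{\mathbf y:\ \mathrm{ms}(\mathbf i,\mathbf y)=\mathbf b}|\mathbf i,\mathbf y\rangle .$$
The Fourier transform on the pad registers maps $|\mathbf i,f(\mathbf i)\rangle$ to $\sum_{\mathbf b}e^{2\pi\mathrm i\,f\cdot\mathbf b/p}A_{\mathbf b}|\mathbf i\rangle$. Averaging over $f$ removes the cross terms. So $\mathcal P_{p,t}(D)$ is mapped to $\sum_{\mathbf b}A_{\mathbf b}\rho A_{\mathbf b}^*$, where $\rho=(|\psi_D\rangle\langle\psi_D|)^{\otimes t}$.

Let $B$ be the support of $\mathbf b$, and $R$ the range of $\mathbf i$. The sum defining $A_{\mathbf b}|\mathbf i\rangle$ has $p^{t-|R|}$ terms if $B\subseteq R$, and is empty otherwise. Hence
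$$A_{\mathbf b}=(p-1)^{-|B|/2}\,W_{\mathbf b}K_B,$$
where $W_{\mathbf b}$ is an isometry on the span of the sequences whose range contains $B$. These isometries have orthogonal images, and exactly $(p-1)^{|B|}$ signatures have support $B$. To obtain $\mathcal M_{p,t}$, we measure the signature, undo $W_{\mathbf b}$, and keep only the support of $\mathbf b$. To go back, we choose $\mathbf b$ uniformly with support $B$, apply $W_{\mathbf b}$, and invert the Fourier transform.

The vector $\sum_B|B\rangle|B\rangle K_B|\psi_D\rangle^{\otimes t}$ purifies $\mathcal M_{p,t}(D)$. Its inner product with the corresponding vector for $p=\infty$ is
$$\sum_R(1-1/p)^{|R|/2}\operatorname{Tr}(\Pi_R\rho)\ge(1-1/p)^{t/2}.$$
The bound on the trace distance follows. ∎

If $D$ is uniform on a set, the residual state in $\mathcal M_{\infty,t}(D)$ depends only on the observed range, so $t$ classical samples suffice to prepare it. The lemma thus improves the error term $\sqrt{k^t/p}$ of [NS24] to $\sqrt{t/p}$. For other distributions, the residual state still depends on $D$.

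### 3.2 Product form

Fix $\tau>0$, and let $\alpha_x=\sqrt{\tau D(x)}$. In the *product experiment*, we prepare $\bigotimes_x\xi(\alpha_x)$ and measure each mode with the operators
$$L_1=\sqrt{1-1/p}\,\big(I-|0\rangle\langle0|\big),\qquad L_0=|0\rangle\langle0|+\sqrt{1/p}\,\big(I-|0\rangle\langle0|\big).$$
The outcomes are independent. Mode $x$ is flagged (outcome $1$) with probability $(1-1/p)(1-e^{-\alpha_x^2})$. Its residual state is $\chi(\alpha_x)$ if it is flagged and $\zeta(\alpha_x)$ otherwise, where
$$\chi(a)=\frac{\phi(a)}{\|\phi(a)\|},\quad\chi(0)=|1\rangle,\qquad\quad \zeta(a)=\frac{|0\rangle+\phi(a)/\sqrt p}{\sqrt{1+(e^{a^2}-1)/p}} .$$
The vector $\phi(a)/a$ is analytic in $a$ and has norm at least $1$. So there is an absolute constant $c\ge\sqrt3$ such that on $[0,2]$,
$$\|\chi'\|,\|\chi''\|\le c\qquad\text{and}\qquad\|\zeta'\|,\|\zeta''\|\le c/\sqrt p. \tag{3.1}$$

**Lemma 3.2.** *For every $p$, including $p=\infty$, there is a channel independent of $D$ that maps the output of the product experiment to within trace distance $\Pr[\mathrm{Poi}(\tau)<t]$ of $\mathcal M_{p,t}(D)$.*

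**Proof:** Identify $|j_1,\dots,j_n\rangle$ with the uniform superposition of the sequences in which each $x$ occurs $j_x$ times. By the multinomial formula,
$$\bigotimes_x\xi(\alpha_x)=\sum_{N\ge0}\sqrt{e^{-\tau}\tau^N/N!}\;|\psi_D\rangle^{\otimes N}.$$
Applying $L_1$ to the modes in $B$ and $L_0$ to the rest acts as $K_B$ on each summand. Measuring $N$ therefore yields $\mathcal M_{p,N}(D)$ with $N\sim\mathrm{Poi}(\tau)$.

Suppose $N\ge t$. For finite $p$, we convert to $\mathcal P_{p,N}(D)$, discard $N-t$ samples, and convert back. For $p=\infty$, we measure the range of the first $t$ registers, and measure the others in the standard basis and discard them. This refines the earlier measurement of the range, so the result is $\mathcal M_{\infty,t}(D)$. ∎

## 4 Simulation with classical samples

By Lemma 3.1, we may view the given quantum learner as a measurement of $\mathcal M_{p,t}(D)$. In this section $p=\infty$ is allowed.

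### 4.1 The algorithm

Let $A$ be a large constant and $\tau=At$. We later choose a parameter $\kappa$ with $\kappa^{-2}\ge A\sqrt{\min\{n,\tau\}}$. A *batch* consists of $\mathrm{Poi}(\tau/\kappa^2)$ classical samples, so the count of $x$ in a batch has mean $\lambda_x=\alpha_x^2/\kappa^2$. The classical learner begins as follows.

1. Draw a batch. Call $x$ *heavy* if its count exceeds $\kappa^{-2}$, and *light* otherwise.
2. Draw $\mathrm{Poi}(\tau)$ samples. Flag each light point that occurs in them, independently with probability $1-1/p$. Assign to each point a curve and a weight:
$$(\gamma_x,\sigma_x)=\begin{cases}(\xi,\,1)&\text{if $x$ is heavy,}\\ (\chi,\,1)&\text{if $x$ is light and flagged,}\\ (\zeta,\,p^{-1/2})&\text{otherwise.}\end{cases}$$
3. Draw a batch, with counts $N_x$. Set $a_x=\kappa\sqrt{N_x}$ for heavy $x$, and $a_x=\min\{2,\kappa\sqrt{N_x}\}$ for light $x$.

Write $\Psi(a)=\bigotimes_x\gamma_x(a_x)$. Whatever happens in step 1, the flags and the unknown state $\Psi(\alpha)$ are distributed as in a product experiment in which only the light modes have been measured so far. Consider measuring the heavy modes, applying Lemma 3.2, and running the quantum learner. This is a measurement $(E_y)$, indexed by answers and known to the classical learner. On $\Psi(\alpha)$ its failure probability, averaged over the flags, is at most $\delta+O(1/A)$. All our vectors are real, so we may replace each $E_y$ by its real part.

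For a general task, the learner finishes with the following step.

4. Output $y$ with probability $\langle\Psi(a),E_y\Psi(a)\rangle$.

For a single-valued task, it uses an estimator of $\sqrt\lambda$ with small bias. We construct one in Appendix A.

**Lemma 4.1.** *Let $\nu$ be sufficiently large and $\ell=3\ln\nu$. There is a function $\mathrm{rt}(N,N')$ with the following property. If $N$ is a fixed integer with $|\sqrt N-\sqrt\lambda|\le\sqrt\ell$, and $N'\sim\mathrm{Poi}(\lambda)$, then*
$$\big(\mathbb E\,\mathrm{rt}(N,N')-\sqrt\lambda\big)^2=O\Big(\min\Big\{\frac1\ell,\frac1{\lambda\ell^2}\Big\}\Big).$$
*The variance of $\mathrm{rt}(N,N')$ is at most $\nu^{1/4}$, and it is at most $1$ when $\lambda>9\ell$.*

The last step is then replaced by this one.

4′. Draw a batch with counts $N_x'$, set $Z_x=\kappa\,\mathrm{rt}(N_x,N'_x)$, and form
$$v=\bigotimes_x\big(\gamma_x(a_x)+(Z_x-a_x)\,\gamma_x'(a_x)\big).$$
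Repeat this with one more batch to get a vector $\tilde v$. Output the $y$ that maximises $\langle v,E_y\tilde v\rangle$.

The total number of samples is Poisson with mean $O(\tau/\kappa^2)$. We abort if it exceeds twice its mean, which has probability $O(1/A)$.

### 4.2 The analysis

Call a run *regular* if every $x$ with $\alpha_x>2$ is heavy. There are at most $\min\{n,\tau\}$ such points. By (2.2), each is light with probability at most $4\kappa^4$. So a run is regular except with probability $4/A^2$. In a regular run we have $|a_x-\alpha_x|\le\kappa|\sqrt{N_x}-\sqrt{\lambda_x}|$. By (3.1), we also have $\|\gamma_x'\|,\|\gamma_x''\|\le c\sigma_x$ between $a_x$ and $\alpha_x$.

A point is heavy with probability at most $\alpha_x^2$, by the Markov inequality. It is also flagged with probability at most $\alpha_x^2$. Hence $\omega_x=\mathbb E\sigma_x^2$ satisfies
$$\omega_x\le\min\{1,2\alpha_x^2\}+\frac1p,\qquad\quad\sum_x\omega_x\le2\min\{n,\tau\}+\frac np. \tag{4.1}$$
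Note that $\sigma_x$ is independent of $N_x$.

**Proof of Theorem 1.1(a):** Take $\kappa^{-2}=A(\min\{n,\tau\}+n/p)$. In a regular run, (2.1) gives
$$\operatorname{td}\big(\Psi(a),\Psi(\alpha)\big)^2\le c^2\kappa^2\sum_x\sigma_x^2\big(\sqrt{N_x}-\sqrt{\lambda_x}\big)^2 .$$
By (2.2) and (4.1), the right side has expectation at most $2c^2/A$. The classical learner thus fails with probability at most $\delta+O(A^{-1/2})$. It remains to choose $A$ large in terms of $\eta$. ∎

The vector $v$ in step 4′ may be far from $\Psi(\alpha)$. The next lemma shows that the bilinear form is concentrated nonetheless. The saving comes from the fact that the variances enter only through their squares.

**Lemma 4.2.** *There is an absolute constant $\Delta_0>0$ for which the following holds. Fix a regular outcome of steps 1–3. Let $Z_x$ have mean $\alpha_x+\beta_x$ and variance $s_x$, and suppose that*
$$\Delta:=\sum_x\sigma_x^2\big(\beta_x^2+(a_x-\alpha_x)^4+s_x^2\big)\le\Delta_0 .$$
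*If $\langle\Psi(\alpha),E_{y^*}\Psi(\alpha)\rangle\ge0.9$, then step 4′ outputs $y^*$ with probability at least $0.99$.*

**Proof:** Let $w_x=\gamma_x'(a_x)$ and $h_x=\alpha_x+\beta_x-a_x$. The $x$-th factor of $v$ has mean $u_x=\gamma_x(a_x)+h_xw_x$. Since $\gamma_x$ is a curve of real unit vectors, $w_x\perp\gamma_x(a_x)$, and so $\|u_x\|\ge1$. By Taylor's theorem,
$$\|u_x-\gamma_x(\alpha_x)\|\le c\sigma_x\big(|\beta_x|+(a_x-\alpha_x)^2\big).$$
The factors are independent, so $u:=\mathbb Ev=\bigotimes_xu_x$. By (2.1), $\operatorname{td}(\Psi(\alpha),u)=O(\sqrt\Delta)$. Let $q_y=\langle v,E_y\tilde v\rangle/\|u\|^2$. For small $\Delta_0$ it follows that $\mathbb Eq_{y^*}\ge0.8$, and $\mathbb Eq_y\le0.2$ for every other $y$.

We turn to the variance. Write $\Sigma=\mathbb E\,vv^{\mathsf T}=uu^{\mathsf T}+\Gamma$, where the covariance $\Gamma$ is positive semidefinite. We have $\Sigma=\bigotimes_x\Sigma_x$ with $\Sigma_x=u_xu_x^{\mathsf T}+s_xw_xw_x^{\mathsf T}$, and
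$$\operatorname{Tr}\Sigma_x^2=\|u_x\|^4+(2s_xh_x^2+s_x^2)\|w_x\|^4\le\|u_x\|^4\big(1+c^4\sigma_x^4(2s_x^2+h_x^4)\big).$$
Since $\sigma_x\le1$ and $h_x^4\le8\beta_x^4+8(a_x-\alpha_x)^4$, we have $\sum_x\sigma_x^4h_x^4\le8\Delta^2+8\Delta$. Multiplying over $x$ gives $\operatorname{Tr}\Sigma^2\le(1+O(\Delta))\|u\|^4$. On the other hand, $\operatorname{Tr}\Sigma^2\ge\|u\|^4+\|\Gamma\|_{\mathrm F}^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Therefore $\|\Gamma\|_{\mathrm F}=O(\sqrt\Delta)\|u\|^2$.

For any real symmetric $E$ with $\|E\|\le1$, we now get
$$\operatorname{Var}\langle v,E\tilde v\rangle=\operatorname{Tr}(E\Sigma E\Sigma)-\langle u,Eu\rangle^2=2\langle Eu,\Gamma Eu\rangle+\operatorname{Tr}(E\Gamma E\Gamma)=O(\sqrt\Delta)\|u\|^4 .$$
Apply this to $E=\sum_y\pm E_y$ and average over independent uniform signs. We obtain $\sum_y\operatorname{Var}q_y=O(\sqrt\Delta)$. By the Chebyshev inequality, all the $q_y$ are within $1/4$ of their means, except with probability $O(\sqrt\Delta)$. ∎

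**Proof of Theorem 1.1(b):** By repetition and a majority vote, we may assume $\delta\le0.005$, at the cost of a constant factor in $t$. Let $y^*$ be the correct answer. For large $A$, the Markov inequality shows that $\langle\Psi(\alpha),E_{y^*}\Psi(\alpha)\rangle\ge0.9$ with probability at least $0.9$. Take
$$\nu=\max\{A,\ \sqrt n+n/p\},\qquad\ell=3\ln\nu,\qquad\kappa^{-2}=A\big(\sqrt{\min\{n,\tau\}}+\nu/\ell\big).$$
The number of samples is then $O(tH)$.

Let $b_x=\min\{1/\ell,\,1/(\lambda_x\ell^2)\}$. We have $\omega_x\le2\kappa^2\lambda_x+1/p$, $\kappa^2\le\ell/\nu$ and $n\le\nu^2$. Hence
$$\sum_x\omega_xb_x\le\frac{2n\kappa^2}{\ell^2}+\frac n{p\ell}\le\frac{3\nu}\ell,\qquad\quad\sum_x\omega_x\le2\min\{n,\tau\}+\nu. \tag{4.2}$$
The expected number of points with $\sigma_x>0$ is at most $\nu^2$. By (2.2), all of them satisfy $|\sqrt{N_x}-\sqrt{\lambda_x}|\le\sqrt\ell$, except with probability $2/\nu$. Suppose that they do, and that the run is regular. Since $\lambda_x\le9\ell$ implies $9\ell^3b_x\ge1$, Lemma 4.1 gives
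$$\Delta\le\sum_x\sigma_x^2\Big(O(\kappa^2b_x)+\kappa^4\big(\sqrt{N_x}-\sqrt{\lambda_x}\big)^4+\kappa^4+9\kappa^4\sqrt\nu\,\ell^3b_x\Big).$$
By (2.2) and (4.2), the right side has expectation
$$O\Big(\frac{\kappa^2\nu}{\ell}+\kappa^4\big(\min\{n,\tau\}+\nu\big)+\kappa^4\nu^{3/2}\ell^2\Big)=O\Big(\frac1A+\frac{\ell^4}{A^2\sqrt\nu}\Big)=O\Big(\frac1A\Big).$$
So the run is regular and $\Delta\le\Delta_0$, except with probability $O(1/A)$. By Lemma 4.2, the learner succeeds with probability at least $0.89-O(1/A)$. ∎

**Proof of Theorem 1.1(c):** In the single-valued case, first reduce $\delta$ to $0.004$ by repetition. By Lemma 3.1, replacing $p$ by $\infty$ then adds $O(C^{-1/2})$ to the failure probability, in either case. With $p=\infty$, the proof of part (a) gives $O_\eta(t^2)$ samples.

In the proof of part (b), take $\nu=\tau$. By (4.1), $\sum_x\omega_x\le2\min\{n,\tau\}\le2\nu$, and this sum is now the expected number of points with $\sigma_x>0$. Also $\sum_x\omega_xb_x\le2\nu/\ell$. So both final bounds in (4.2) hold, and the rest of the proof is unchanged. It uses $O(t^2/\ln t)$ samples. ∎

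## 5 Separations

### 5.1 Biased coins

Let $r$ be a power of two, and let $\epsilon\in(0,1/2]$. We index $r$ coins by bit strings $x$ of length $\log_2r$. For $g\in\{\pm1\}^r$ or $g=0$, define
$$D_g(x,b)=\frac{1+(-1)^b\epsilon g(x)}{2r},\qquad b\in\{0,1\}.$$
A classical sample is a random coin together with one toss of it. Let $z_y=r^{-1/2}\sum_x(-1)^{x\cdot y}g(x)$ and $J=\{z:3/4\le|z|\le9/4\}$. We consider two tasks.

- $\mathcal T_1$: given that $g\in\{\pm1\}^r$ and $\frac1r\sum_{y:\,z_y\in J}z_y^2\ge0.7$, output a string $y$ with $z_y\in J$.
- $\mathcal T_2$: decide whether $g=0$ or $g\in\{\pm1\}^r$.

The first is a variant of Fourier Fishing [Aar10, AC17] in which very large coefficients count as wrong answers. The second task, and its classical lower bound, are due to Paninski [Pan08].

**Lemma 5.1.** *Both tasks can be solved with $O(\min\{p/\epsilon^2,\ r+1/\epsilon^2\})$ padded samples. For large $r$, they require $\Omega(r/\epsilon^2)$ and $\Omega(\sqrt r/\epsilon^2)$ classical samples, respectively.*

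**Proof:** The vectors $e_x=(|x,0,f(x,0)\rangle-|x,1,f(x,1)\rangle)/\sqrt2$ are orthonormal. The overlap of $e_x$ with the padded sample is $\epsilon'g(x)/\sqrt r$, where $\epsilon'=(\sqrt{1+\epsilon}-\sqrt{1-\epsilon})/2\ge\epsilon/2$.

Measure $O(r)$ samples in the standard basis. With probability $0.99$, this reveals both pads for a set $R$ of at least $(1-10^{-4})r$ coins. Then try to project each of $O(1/\epsilon^2)$ further samples onto the span of $\{e_x:x\in R\}$. If $g=0$, no attempt succeeds. Otherwise some attempt succeeds with probability $0.99$, which solves $\mathcal T_2$. After relabelling $e_x$ as $|x\rangle$, the resulting state is within trace distance $0.01$ of $r^{-1/2}\sum_xg(x)|x\rangle$. Measuring the latter in the Hadamard basis gives $y$ with probability $z_y^2/r$. So we solve $\mathcal T_1$ with probability at least $0.67$.

Alternatively, skip the first stage, replace both pads in $e_x$ by the uniform superposition over $\mathbb Z_p$, and use all the coins. Every overlap is multiplied by $p^{-1/2}$, so $O(p/\epsilon^2)$ samples suffice.

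For the lower bounds, let $g,g'\in\{\pm1\}^r$ be independent and uniform, and suppose the learner has $M$ samples. In $\mathcal T_2$, the $\chi^2$ divergence of $\mathbb E_gD_g^{\otimes M}$ from $D_0^{\otimes M}$ is
$$\mathbb E\big(1+\epsilon^2\langle g,g'\rangle/r\big)^M-1\le e^{M^2\epsilon^4/(2r)}-1 .$$
This gives $M=\Omega(\sqrt r/\epsilon^2)$.

For $\mathcal T_1$, we use two facts about a standard normal variable $X$. First, $\mathbb E[X^2\mathbf 1_{X\in J}]>0.73$. Second, $\Pr[X+a\in J]<0.62$ for every real $a$. Indeed, for $|a|\le3/4$ this probability is at most $\Pr[|X+3/4|\ge3/4]<0.57$. For $|a|\ge3/4$, it is at most $\Pr[|X|\le3/4]+\Pr[X\ge3/2]<0.62$.

The pairs $(z_y,z_{y'})$ with $y\ne y'$ all have the same law, which tends to that of two independent standard normals. By the first fact and the Chebyshev inequality, $g$ satisfies the promise with probability $1-o(1)$.

For a coin tossed $s$ times, the laws of the tosses under the two signs have total variation distance at most $\sqrt{1-(1-\epsilon^2)^s}\le\epsilon\sqrt s$. So the tosses can be simulated from a message that reveals $g(x)$ with probability at most $\epsilon\sqrt s$, independently of $g$, and is blank otherwise. By concavity, the expected fraction of revealed signs is at most $\epsilon\sqrt{M/r}$.

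Suppose $M\le\theta^4r/\epsilon^2$. With probability at least $1-\theta$, at most $\theta r$ signs are revealed. Conditioned on such messages and on the output $y$, the value $z_y$ is a constant plus $r^{-1/2}$ times a sum of between $(1-\theta)r$ and $r$ independent signs. By the Berry–Esseen theorem and the second fact, the learner succeeds with probability at most $0.62+O(\theta)+o(1)$. For a small constant $\theta$, this is bounded away from $2/3$. ∎

### 5.2 Power sums

Let $\mathcal T_3$ be the task of deciding which of the following holds for a distribution on $[n]$:

- Case 0: $F_{1/2}\ge0.9\sqrt n$ and $F_{3/2}\le3/\sqrt n$.
- Case 1: $F_{1/2}\le0.2\sqrt n$ and $F_{3/2}\ge6/\sqrt n$.

**Lemma 5.2.** *The task $\mathcal T_3$ can be solved with probability $0.9$ using $O(\min\{p,\sqrt n\})$ padded samples.*

**Proof:** A padded sample is projected onto the uniform superposition over $[n]\times\mathbb Z_p$ with probability $F_{1/2}^2/(np)$. This is at least $0.81/p$ in Case 0 and at most $0.04/p$ in Case 1. So $O(p)$ samples suffice.

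For the other bound, we estimate $F=F_{3/2}$. Measure $s$ samples, obtaining points $x_1,\dots,x_s$ and their pads. The average $\bar F=\frac1s\sum_j\sqrt{D(x_j)}$ has mean $F$ and variance at most $F_2/s$. Let $N$ be the vector of counts. The known unit vector $\sum_xN_x|x,f(x)\rangle/\|N\|$ has overlap $s\bar F/\|N\|$ with the padded sample. Try to project $s$ more samples onto it, let $Y$ be the number of successes, and set $\hat F=(\|N\|/s)\sqrt{Y/s}$.

For $Y\sim\mathrm{Bin}(s,q)$ we have $\mathbb E(\sqrt{Y/s}-\sqrt q)^2\le1/s$. Also $\mathbb E\|N\|^2\le s+s^2F_2$. Using $F_2\le F^{4/3}$ and $F\ge n^{-1/2}$, we get
$$\mathbb E(\hat F-F)^2\le\frac2{s^2}+\frac{4F_2}s\le F^2\Big(\frac{2n}{s^2}+\frac{4n^{1/3}}s\Big).$$
So $s=O(\sqrt n)$ gives any desired constant relative error and confidence. ∎

The second algorithm does not use the promise. It therefore estimates the Rényi entropy $-2\log F_{3/2}$ of every distribution on $[n]$.

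Classical lower bounds of order $n/\log n$ are known for each of these power sums separately [JVHW15, Wan26]. We need one for both at once, and prove it in Appendix B.

**Lemma 5.3.** *There is a constant $c'>0$ such that every classical learner for $\mathcal T_3$ with at most $c'n/\ln n$ samples has worst-case success probability at most $1/2+o(1)$.*

**Proof of Theorem 1.2:** It suffices to attain the larger summand in each of $G$ and $H$.

Suppose the first summand is the larger one. Then $\min\{n,t\}$ tends to infinity with $n$. Let $r$ be the largest power of two that is at most $\min\{n,t\}/2$, and let $\epsilon^2=1/(4t)$. By Lemma 5.1, $\mathcal T_1$ gives the bound for $G$, and $\mathcal T_2$ gives the bound for $H$.

Suppose $n/p>\min\{n,t\}$. Then $pt<n$, which together with $t\ge\min\{p,\sqrt n\}$ forces $p\le t$. We use $\mathcal T_1$ with $r=\Theta(n)$ and $\epsilon^2=p/(4t)$.

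For the second summand of $H$, let $\theta=\min\{p,\sqrt n\}/t$. Take an instance $D$ of $\mathcal T_3$ on $[n-1]$, scale it to total mass $\theta$, and put the remaining mass on the point $n$. Measuring whether the point equals $n$ leaves a padded sample of $D$ with probability $\theta$. By Lemma 5.2, $O(t)$ samples suffice. On the other hand, $M$ classical samples can be simulated with $20\theta M$ samples of $D$, except with probability $1/20$. By Lemma 5.3,
$$M=\Omega\Big(\frac n{\theta\ln n}\Big)=\Omega\Big(t\cdot\frac{\sqrt n+n/p}{\ln n}\Big).\qquad∎$$

## 6 Quantum Padded Coupon Collector

We now prove Theorem 1.3. Let $m=n-k$ and $T=[n]\setminus S$.

### 6.1 The algorithm

The learner converts its $t$ samples to $\mathcal M_{p,t}(D)$, and so obtains the flagged set $B\subseteq S$. It then measures the size of the range, and gets a value $k-j$. Let $h=k-|B|$. All these measurements are diagonal. So $j$ is distributed as the number of coupons missed by $t$ classical samples, and given $j$ we have $h\sim j+\mathrm{Bin}(k-j,1/p)$.

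Let $|U\rangle$ be the uniform superposition of the sequences with range $[n]\setminus U$. The residual state is
$$|\Xi_T\rangle=\binom hj^{-1/2}\sum_{T\subseteq U\subseteq[n]\setminus B,\ |U|=m+j}|U\rangle .$$
Let $\Xi$ be the matrix with these columns, indexed by the $m$-subsets of $[n]\setminus B$. Let $\lambda$ be the least eigenvalue of $\Xi^*\Xi$. If $\lambda>0$, then $\sqrt\lambda\,(\Xi^*\Xi)^{-1}\Xi^*$ is a contraction that maps $|\Xi_T\rangle$ to $\sqrt\lambda$ times the basis vector labelled $T$. So the learner can identify $T$ with probability $\lambda$, and report failure otherwise. This is standard unambiguous discrimination [DG98].

Up to normalisation, $\Xi$ is the inclusion matrix $W$ between the $(m+j)$-subsets and the $m$-subsets of a set of size $h+m$. For $m+j\le h$, the eigenvalues of $W^*W$ are $\binom{m+j-i}{j}\binom{h-i}j$ for $0\le i\le m$ [Wil82]. In this case
$$\lambda=\binom{h-m}j\Big/\binom hj .$$
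This is the probability that a random $j$-subset of $[h]$ avoids $[m]$, so $1-\lambda\le mj/h$. If $j\ge1$ and $m+j>h$, the same inequality holds because $mj\ge m+j-1\ge h$. If $j=0$, the states are orthonormal and $\lambda=1$.

Given any value $j\ge1$, the variable $h$ stochastically dominates $1+\mathrm{Bin}(k-1,1/p)$, whose reciprocal has mean at most $p/k$. The failure probability is therefore at most $(pm/k)\,\mathbb Ej$. It is also at most $\Pr[j\ge1]\le\mathbb Ej$. Since $\mathbb Ej\le ke^{-t/k}$, it is at most $\mu e^{-t/k}$. This proves the upper bound.

### 6.2 The lower bound

Let $\theta=\delta/30$, and suppose $t\le k\ln\mu-c_\delta k$ for a large constant $c_\delta$. Then $k\ge\mu\ge e^{c_\delta}\ge1/\theta$. Decreasing $p$ or $m$, with $k$ fixed, only restricts the set of inputs. Decreasing either of them by one, while keeping it positive, at most halves their product. So, keeping the original value of $\mu$, we may assume
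$$\theta\mu/2\le pm\le\theta\mu\le\theta k .$$

Choose $S$ uniformly, and consider the product experiment with $\tau=t+k$. Write $s=\tau/k$. By Lemma 3.2 and the Chebyshev inequality, the learner can be run on this experiment with a loss of at most $s/k\le(1+\ln k)/k$ in its success probability.

Given the flagged set $B$, the flagged modes have a state that does not depend on $S$. The set $T$ is uniform among the $m$-subsets of the other $h+m$ modes, where $h=k-|B|$. The variable $h$ is binomial with mean at least $k/p\ge m/\theta$. By the Chebyshev inequality, $m/h\le2\theta$ except with probability $4\theta$. Fix such a set $B$.

The unflagged modes are in state $\zeta=\zeta(\sqrt s)$ outside $T$. In $T$ they are in state
$$|0\rangle=\sqrt q\,\zeta+\sqrt{1-q}\,\zeta^\perp,\qquad q=\frac p{p+e^s-1},$$
where $\zeta^\perp$ is a unit vector orthogonal to $\zeta$. Expand the tensor product. The component with exactly $m-i$ factors $\zeta^\perp$ has squared norm $P_i=\binom miq^i(1-q)^{m-i}$. It lies in a subspace that does not depend on $T$, of dimension
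$$d_i=\binom{h+m}{m-i}\le(2\theta)^id_0 .$$
Note that $d_0$ is the number of candidates for $T$.

For any measurement $(E_T)$ and any unit vectors $u_T$ in a subspace of dimension $d_i$, we have $\sum_T\|E_T^{1/2}u_T\|^2\le d_i$. By the triangle and Cauchy–Schwarz inequalities, the square root of the average success probability is therefore at most
$$\sum_{i=0}^m\sqrt{P_id_i/d_0}\le\sqrt{P_0}+\sqrt{\frac{2\theta}{1-2\theta}} .$$
Moreover,
$$P_0\le(1+pe^{-s})^{-m}\le\frac{e^s}{pm}\le\frac{2e^{1-c_\delta}}\theta .$$
In total, the learner succeeds with probability at most
$$\frac{1+\ln k}k+4\theta+\frac{4e^{1-c_\delta}}\theta+8\theta .$$
This is less than $\delta$ when $c_\delta$ is large enough, which completes the proof of Theorem 1.3.

## A Estimating a square root

**Proof of Lemma 4.1:** Suppose first that $N>4\ell$, so that $\lambda\ge\ell$. We use the mean-matching transform $\mathrm{rt}=\sqrt{N'+1/4}$ of [BCZ+10]. Its variance is at most
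$$\mathbb E\big(\sqrt{N'+1/4}-\sqrt{\lambda+1/4}\big)^2\le\frac{\lambda}{\lambda+1/4}\le1 .$$
Uniformly for $z\ge-1$, we have $\sqrt{1+z}=1+z/2-z^2/8+z^3/16+O(z^4)$. Take $z=(N'+1/4-\lambda)/\lambda$. Then $\mathbb Ez=1/(4\lambda)$ and $\mathbb Ez^2=1/\lambda+O(\lambda^{-2})$, while $\mathbb Ez^3$ and $\mathbb Ez^4$ are $O(\lambda^{-2})$. The terms of order $1/\lambda$ cancel. So the squared bias is $O(\lambda^{-3})$, which suffices because $\lambda\ge\ell$.

Now suppose $N\le4\ell$, so that $\lambda\le\Lambda:=9\ell$. Let $d=\lfloor(\ln\nu)/20\rfloor$. We truncate the Fourier series
$$|\sin\vartheta|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2j\vartheta}{4j^2-1}$$
after the term $j=d$. With $u=\sin^2\vartheta$, we have $\cos2j\vartheta=T_j(1-2u)$, where $T_j$ is the Chebyshev polynomial. The truncation is thus a polynomial $P(u)=\sum_{i\le d}c_iu^i$.

The tail of the series is $O(1/d)$. Sums of $\cos2j\vartheta$ over intervals of $j$ are bounded by $1/|\sin\vartheta|$, so summation by parts shows that the tail is also $O(1/(d^2|\sin\vartheta|))$. Hence on $[0,1]$,
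$$|P(u)-\sqrt u|=O\Big(\min\Big\{\frac1d,\frac1{d^2\sqrt u}\Big\}\Big). \tag{A.1}$$
The coefficients of $T_j(1-2u)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. Therefore $\sum_i|c_i|\le2\cdot6^d$.

Write $(N')_i$ for the falling factorial, and set
$$\mathrm{rt}=\sqrt\Lambda\sum_{i\le d}c_i\,\frac{(N')_i}{\Lambda^i}.$$
Its mean is $\sqrt\Lambda\,P(\lambda/\Lambda)$. Since $d$ and $\Lambda$ are both $\Theta(\ell)$, the bound on the bias follows from (A.1). By [AOST17, Lemma 2], $\mathbb E(N')_i^2\le\lambda^i(\lambda+i)^i$, and this is at most $2^d\Lambda^{2i}$. By the triangle inequality in $L^2$,
$$\mathbb E\,\mathrm{rt}^2\le4\Lambda\cdot72^d\le4\Lambda\,\nu^{0.22}\le\nu^{1/4}$$
for large $\nu$. ∎

## B Distributions with matching moments

We follow the method of [WY16]. Our use of squares as nodes is borrowed from [Špa08].

**Lemma B.1.** *There is a constant $Q$ such that for every $L\ge1$ there are finitely supported random variables $U_0,U_1\in[1,QL^2]$ whose first $L$ moments agree, and for which*
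$$\mathbb EU_0^{-1/2}\ge0.95,\qquad\mathbb EU_0^{1/2}\le2,\qquad\mathbb EU_1^{-1/2}\le0.15,\qquad\mathbb EU_1^{1/2}\ge9 .$$

**Proof:** Let $Q\ge2\cdot10^4$ and $\mathcal U=\{1,100,10^4\}\cup\{Qj^2:j\in[L]\}$. For $u\in\mathcal U$, define
$$w(u)=\frac{\prod_{i=1}^L(-Qi^2)}{\prod_{u'\in\mathcal U\setminus\{u\}}(u-u')} .$$
These are proportional to the weights of a divided difference, so $\sum_uw(u)u^i=0$ for $0\le i\le L$. The positive and negative parts of $w$ thus have equal mass and equal first $L$ moments. Normalise them to obtain the laws of $U_0$ and $U_1$.

For $j\in[L]$, we have
$$\prod_{i\in[L]\setminus\{j\}}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(L-j)!\,(L+j)!}{2\,(L!)^2}\ge\frac12 .$$
So for $u=Qj^2$ we get $|w(u)|\le2u/(u/2)^3=16/u^2$. These nodes contribute $O(Q^{-3/2})$ to $\sum_u|w(u)|\sqrt u$.

At each of the other three nodes, $w(u)$ is the divided-difference weight for $\{1,100,10^4\}$ multiplied by $\prod_i(1-u/(Qi^2))^{-1}=1+O(1/Q)$. As $Q\to\infty$, the four expectations therefore converge, uniformly in $L$, to their values for the following laws: $U_1=100$, and $U_0$ equals $1$ or $10^4$ with probabilities $100/101$ and $1/101$. These values satisfy the four inequalities strictly. ∎

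**Proof of Lemma 5.3:** Take $L=\lceil2\log_2n\rceil$. For $b\in\{0,1\}$, let $V$ equal $u\in\mathcal U$ with probability $\Pr[U_b=u]/u$, and equal $0$ otherwise. Then $\mathbb EV^s=\mathbb EU_b^{s-1}$ for all $s>0$. In particular $\mathbb EV=1$, and the first $L$ moments of $V$ do not depend on $b$.

Draw independent copies $V_1,\dots,V_n$, and let $D$ be proportional to them. Since $V=O(\log^2n)$, the Chebyshev inequality shows that with probability $1-o(1)$, we have $\sum_xV_x=(1+o(1))n$ and $D$ falls in Case $b$.

Let $M=n/(8eQL)$, and draw independent counts $N_x\sim\mathrm{Poi}(2MV_x/n)$. Given $D$ and their total, these are the counts of independent samples from $D$. The total exceeds $M$ with probability $1-o(1)$. So it suffices to show that the counts reveal almost nothing about $b$.

Each Poisson mean $\lambda$ is at most $\Lambda=L/(4e)$. Expand $e^{-\lambda}\lambda^j/j!$ in powers of $\lambda$. The terms of degree at most $L$ have the same expectation for both values of $b$. The $\ell_1$ distance between the two laws of $N_x$ is thus at most
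$$\sum_{i+j>L}\frac{\Lambda^{i+j}}{i!\,j!}=\sum_{s>L}\frac{(2\Lambda)^s}{s!}\le\sum_{s>L}2^{-s}\le\frac1{n^2}.$$
The two laws of the whole vector of counts are therefore within distance $1/n$, and the lemma follows. ∎
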